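# Stability versus Efficiency of Accountable Cost-Sharing Mechanisms for Sharing Economy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of a sharing platform form coalitions of at most $K$ members and split a monotone cost. Equal-split cost-sharing always admits a stable coalition structure within a logarithmic factor of the optimum, but it bills everyone for one member's private consumption. We call a mechanism *accountable* if it charges a private cost in full to the participant who causes it. This paper studies the efficiency of accountable mechanisms that are anonymous, budget balanced, non-negative and based only on the costs within a coalition. The answer depends on the factor $\alpha$ that every member of a group must gain before the group deviates. Let $0<\gamma\le 1/10$, $1\le\alpha\le 1+\gamma/500$, and let $K$ be large. If such a mechanism always admits an $\alpha$-stable structure, then its price of stability is at least $K^{1/2-\gamma}$. The exponent $1/2$ is best possible. In contrast, for $\alpha\ge e$, a simple accountable mechanism always admits an $\alpha$-stable structure and has strong price of anarchy $O(\alpha\log K)$. For exact stability we also determine the trade-off with partial accountability: if at least a fraction $\theta$ of each private cost must be charged to its owner, the best achievable inefficiency is $\Theta(\log K+\sqrt{\theta K})$.

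## I. Introduction

Sharing platforms let strangers pool a resource and divide the bill. The platform announces a cost-sharing mechanism, and the users then choose their own partners. Most bills contain items that only one user needs:

1. *Hotel Room Sharing*: one traveler stays an extra night.
2. *Taxi-ride Sharing*: one passenger rides on after the others have left.
3. *Pass Sharing*: one holder requires an upgrade.

A platform would like three properties from its mechanism:

1. **Stability**: some partition of the users leaves no group wishing to regroup.
2. **Efficiency**: such partitions cost little more than a social optimum.
3. **Accountability**: a private item is paid for by the user who needs it.

Chau and Elbassioni [1] analyzed the common mechanisms for coalitions of at most $K$ participants. Equal-split and proportional-split are stable and have logarithmic inefficiency, but they are not accountable. Usage based cost-sharing is accountable and, under a natural condition, has logarithmic inefficiency, but it may admit no stable structure. The egalitarian bargaining solution is accountable and stable, but the bound obtained for it was only $O(\sqrt K\log K)$.

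This paper asks whether a better designed mechanism can have all three properties. We show that no anonymous mechanism based on a coalition's own costs can, even if users ignore small relative gains. We also show that all three become compatible once users deviate only for a gain of more than a factor $e$.

**Table I.** A summary of our results. Here $\mathcal H_K=\sum_{s=1}^K 1/s$, $0<\gamma\le1/10$, and the lower bound in the second row is for large $K$.

| Blocking factor | Accountability | Price of stability, every $(\alpha,K)$-stable mechanism | Strong price of anarchy, our mechanism |
|---|---|---|---|
| $\alpha=1$ | fraction $\theta$ | $\ge\max\{\mathcal H_K,\sqrt{\theta K}/5\}$ | $\le\sqrt{2\theta K}+\mathcal H_K$ |
| $\alpha\le1+\gamma/500$ | full | $\ge K^{1/2-\gamma}$ | $\le\alpha(\sqrt{2K}+\mathcal H_K)$ |
| $\alpha\ge e$ | full | $\ge\mathcal H_K/\alpha$ | $\le\alpha\mathcal H_K$ |

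### A. Our Contributions

We consider arbitrary monotone costs, and all mechanisms that are local, anonymous, budget balanced and non-negative (Sec. III). Table I summarizes the results.

1. For exact stability, the optimal inefficiency is $\Theta(\log K+\sqrt{\theta K})$ when a fraction $\theta$ of private costs must be charged to their owners (Theorem 1). Thus any constant fraction already forces order $\sqrt K$.
2. Our main result is that the polynomial barrier for accountable mechanisms survives when deviations require a small constant relative gain, independent of $K$ (Theorem 2). It applies even to the *best* approximately stable structure.
3. The barrier disappears at the factor $e$. Charging each participant a separable cost and splitting the rest equally gives logarithmic inefficiency. Starting from singletons, $n$ participants reach an $e$-stable structure in at most $n\ln K$ deviations (Theorem 3).

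## II. Related Work

Our model is that of [1]. The sequel [2] gives an $\Omega(\log K)$ lower bound for mechanisms whose stable structures can be found in polynomial time, assuming P $\ne$ NP. Our lower bounds need no complexity assumption. Theorem 2 of [2] also states an $O(\log K)$ upper bound for the egalitarian and Nash bargaining solutions. That statement is incompatible with our Theorem 1; see the remark in Sec. V.

Pycia [3] characterized regular sharing rules that guarantee exact stability; see also [4], [5]. Those rules divide a coalition's total. Our mechanisms may also inspect the costs of all its subsets, as the Shapley value does, and need not be continuous. Our existence proof for $\alpha=1$ is the greedy argument for common rankings [6]. Our Lemma 3 builds on the odd-cycle obstruction of [7], [3]. Cost-sharing protocols that guarantee pure Nash equilibria are studied in [8], [9].

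Albers [10] obtained approximate strong equilibria with a logarithmic factor in network design games. Hansen and Telelis [11] obtained the factor $e$ in facility location games. Theorem 3 takes from their work the idea of multiplicatively charging deviators for the harm done to those left behind, and extends it to arbitrary monotone costs. For submodular costs, its mechanism is the classical equal allocation of non-separable costs [12]. Its efficiency proof is the summability argument of [13], [1]. The proof of Theorem 2 carries a signal on bundles of unreliable wires, an idea that goes back to von Neumann [14].

## III. Model

### A. Problem Formulation

An *instance* has a set $\mathcal N$ of $n$ participants and a cost function $c$. We assume $c(\varnothing)=0$ and $0<c(H)\le c(G)$ for $\varnothing\ne H\subseteq G$. The *default cost* of $i$ is $c_i=c(\{i\})$.

Fix $K\ge2$. A *coalition structure* partitions $\mathcal N$ into coalitions of size at most $K$. Its cost is the sum of their costs, and a *social optimum* is a structure of least cost.

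The *profile* of a coalition $G$ is the restriction of $c$ to the subsets of $G$. A profile is *flat* with cost $C$ if all members have the same default cost and every subset with at least two members costs $C$.

### B. Cost-Sharing Mechanisms

A mechanism assigns a payment $p_i(G)$ to each $i\in G$, and may depend on $K$. Throughout, mechanisms have the following properties:

- *Locality*: the payments depend only on the profile of $G$.
- *Anonymity*: renaming the members permutes the payments accordingly.
- *Budget Balance*: $\sum_{i\in G}p_i(G)=c(G)$.
- *Non-negative Payment*: $p_i(G)\ge0$.

Giving $i$ a *private cost* $\delta>0$ means adding $\delta$ to the cost of every set containing $i$. For $\theta\in[0,1]$, a mechanism is **$\theta$-accountable** if this always raises the payment of $i$ by at least $\theta\delta$ and at most $\delta$. It is **accountable** if this holds with $\theta=1$.

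Our lower bounds also cover mechanisms that see, for each subset of $G$, how much of its cost is used by exactly which members, as usage based cost-sharing does [1]. In the constructions, regard a private cost as a facility with one user, and the remaining cost of a set as a facility used by all its members. The proofs are then unchanged.

### C. Stable Coalition and Measures of Inefficiency

Let $\alpha\ge1$. A set $S$ of at most $K$ participants *$\alpha$-blocks* a structure if every $i\in S$ currently pays more than $\alpha p_i(S)$. A structure with no such set is *$\alpha$-stable*. For $\alpha=1$ this is the stability notion of [1]. A mechanism is *$(\alpha,K)$-stable* if every instance has an $\alpha$-stable structure.

For such a mechanism, the *strong price of anarchy* $\mathsf{SPoA}_{K,\alpha}$ is the supremum, over instances, of the cost of the worst $\alpha$-stable structure divided by the optimal cost. The *price of stability* $\mathsf{PoS}_{K,\alpha}$ uses the best $\alpha$-stable structure instead. Clearly $\mathsf{PoS}_{K,\alpha}\le\mathsf{SPoA}_{K,\alpha}$.

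## IV. Preliminary Results

We describe an instance by a family of *admissible* sets, closed under taking subsets, with monotone costs. All other sets receive one cost that exceeds both $\alpha\sum_ic_i$ and every admissible cost. The resulting function is monotone. Nobody pays more than $\alpha c_i$ in an $\alpha$-stable structure, so only admissible coalitions occur in it.

**Lemma 1.** *Take a flat profile with $k\ge2$ members and cost $C$, and give some members the same private cost $\delta$. Under an accountable mechanism, these members pay $C/k+\delta$ and the others pay $C/k$.*

*Proof.* Add the private costs one at a time. By induction, the member who has just received one pays $C/k+\delta$. By anonymity, so do all earlier recipients. Anonymity and budget balance determine the other payments. ∎

The next lemma is our tool for lower bounds.

**Lemma 2.** *Consider an $(\alpha,K)$-stable mechanism, a profile $R$ with at most $K$ members, and numbers $q_i\in[c_i/K,c_i]$. Suppose every $S\subseteq R$ with $|S|\ge2$ has a member with $p_i(S)>\alpha q_i$. Then*
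$$\mathsf{PoS}_{K,\alpha}\ge\frac{\sum_{i\in R}q_i}{c(R)}.$$

*Proof.* Take $N$ disjoint copies of $R$, and let $V_i$ consist of the copies of $i$. Subsets of a copy of $R$ are admissible with their original costs. Subsets of $V_i$ with between $2$ and $K$ members are admissible with cost $Kq_i$.

In an $\alpha$-stable structure, fewer than $K$ members of $V_i$ pay more than $\alpha q_i$, since $K$ such members would block. Hence at most $K^2$ non-singleton coalitions lie in copies of $R$, and they contain at most $K^3$ participants. Every other member of $V_i$ pays at least $q_i$. The structure therefore costs at least $(N-K^3)\sum_iq_i$, whereas the optimum is at most $Nc(R)$. Let $N\to\infty$. ∎

**Corollary 1.** *Every $(\alpha,K)$-stable mechanism has $\mathsf{PoS}_{K,\alpha}\ge\mathcal H_K/\alpha$.*

*Proof.* Let $R=\{1,\dots,K\}$ be flat with cost $1$ and default cost $x<1/\alpha$. Put $q_s=x/s$. A subset of size $j\ge2$ contains some $s\ge j$, who pays $1/j>\alpha q_s$. Apply Lemma 2 and let $x\to1/\alpha$. ∎

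Our mechanisms use the *separable cost*
$$s_i(G)=\min_{T\subseteq G\setminus\{i\}}\big(c(T\cup\{i\})-c(T)\big).$$
The following properties are immediate from the definition.

- (S1) $0\le s_i(G)\le s_i(H)\le c_i$ for $i\in H\subseteq G$.
- (S2) $c(H)\ge c(T)+\sum_{i\in H\setminus T}s_i(G)$ for $T\subseteq H\subseteq G$.
- (S3) Giving $i$ a private cost $\delta$ raises $s_i(G)$ by $\delta$ and leaves the other separable costs unchanged.

## V. Exact Stability

**Theorem 1.** *Let $\theta\in[0,1]$.*

*(a) There is a $\theta$-accountable, $(1,K)$-stable mechanism with $\mathsf{SPoA}_{K,\alpha}\le\alpha(\sqrt{2\theta K}+\mathcal H_K)$ for every $\alpha\ge1$.*

*(b) Every $\theta$-accountable, $(1,K)$-stable mechanism has $\mathsf{PoS}_{K,1}\ge\max\{\mathcal H_K,\sqrt{\theta K}/5\}$.*

### A. Upper Bound

*Proof of (a).* Define
$$p_i(G)=\max\{\theta s_i(G),\ \theta c_i+\lambda(G)\},$$
where $\lambda(G)$ is the largest number that balances the budget. It exists by (S2). A private cost $\delta$ raises both terms for its owner by $\theta\delta$. The remaining $(1-\theta)\delta$ is collected by raising $\lambda$, which lowers no payment. Thus the mechanism is $\theta$-accountable.

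Let $\mu(G)=(c(G)-\theta\sum_{j\in G}c_j)/|G|$, and let $\mu^*(G)$ be the minimum of $\mu$ over the non-empty subsets of $G$. Evaluate the payments at $\lambda=\mu^*(G)$, and let $T$ be the set on which the second term attains the maximum. The payments total at most $c(T)+\sum_{i\notin T}s_i(G)\le c(G)$. Hence $\lambda(G)\ge\mu^*(G)$. By budget balance,
$$\mu(G)=\mu^*(G)\quad\Longrightarrow\quad p_i(G)=\theta c_i+\mu(G)\ \text{ for all } i\in G.\tag{1}$$

Repeatedly form a coalition of least $\mu$ among the unassigned participants. For any $S$ with $|S|\le K$, the first member $i$ of $S$ to be assigned pays at most $\theta c_i+\mu^*(S)\le p_i(S)$. So the resulting structure is $1$-stable.

Now take an $\alpha$-stable structure with payments $\alpha y_j$, and a coalition $R$ of a social optimum. Scale the costs so that $c(R)=1$. Put $t_j=y_j-\theta c_j$ and
$$T_t=\{j\in R:-\theta c_j<t\le t_j\}.$$
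If $T_t\neq\varnothing$, a subset attaining $\mu^*(T_t)$ does not block. By (1), it has a member with $t_j\le\mu^*(T_t)$. Thus $t\le\mu(T_t)$, which gives
$$\sum_{j\in T_t}(t+\theta c_j)\le c(T_t)\le1.\tag{2}$$

Let $v_j=\min\{y_j,\theta c_j\}$. Since $c_j\le1$, integrating (2) over $t\in[-\theta,0]$ gives $\sum_jv_j^2/2\le\theta$. Hence $\sum_jv_j\le\sqrt{2\theta K}$. For $t>0$, (2) gives $|T_t|\le1/t$, so the $k$-th largest $t_j$ is at most $1/k$. Since $y_j=v_j+\max\{t_j,0\}$, we obtain $\sum_{j\in R}y_j\le\sqrt{2\theta K}+\mathcal H_K$. Summing over the optimum proves the bound. ∎

### B. Lower Bound

Write $\bar p_i(G)=\max\{p_i(G),c_i/K\}$. Call a profile $G$ with $2\le|G|\le K$ *cohesive* if every non-empty proper subset $S$ has a member with $p_i(S)>\bar p_i(G)$.

**Lemma 3.** *Under a $(1,K)$-stable mechanism, there is no cyclic sequence of cohesive profiles $G_1,\dots,G_r$, with distinct members $a_t,b_t\in G_t$, such that for every $t$ the members $b_t$ and $a_{t+1}$ have equal default costs and*
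$$\bar p_{a_{t+1}}(G_{t+1})<\bar p_{b_t}(G_t).$$

**Lemma 4.** *Consider a $\theta$-accountable, $(1,K)$-stable mechanism, and suppose $\theta'=(\theta K-1)/(K-1)$ exceeds $1/K$. If $G$ is cohesive, $i,j\in G$, $c_i>c_j$ and $p_j(G)>c_j/K$, then*
$$\bar p_i(G)\ge p_j(G)+\theta'(c_i-c_j).$$

See Appendix A for the proofs.

*Proof of Theorem 1(b).* By Corollary 1 we may assume $\theta K\ge5$, so that $\theta'K\ge\theta K-1\ge4$. Let $R=\{1,\dots,K\}$ have default costs $c_j=\frac14+\frac{j}{4K}$, and cost $1$ on all larger subsets. Put $q=\frac14\sqrt{\theta'/K}$, which lies in $[c_j/K,c_j)$ for every $j$.

Suppose that all payments in some non-empty $S\subseteq R$ are at most $q$, and take $S$ minimal. Then $S$ is cohesive. Its members with $p_j(S)\le c_j/K$ pay at most $1/2$ in total. Apply Lemma 4 with $i$ the member of largest default cost. The other payments then total at most
$$\sum_{t\ge0}\max\Big\{q-\frac{\theta't}{4K},0\Big\}\le q+\frac{2Kq^2}{\theta'}\le\frac38.$$
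This contradicts $c(S)=1$. Lemma 2 now gives $\mathsf{PoS}_{K,1}\ge Kq\ge\frac14\sqrt{\theta K-1}\ge\sqrt{\theta K}/5$. ∎

*Remark.* Part (b) does not use non-negativity. It therefore applies, with $\theta=1$, to the egalitarian solution of [1], and contradicts the logarithmic bound stated in [2]. For that mechanism $p_i-p_j=c_i-c_j$ by definition, so the conflict can be checked without Appendix A.

## VI. Near-Exact Stability

The proof of Theorem 1(b) relies on tiny improvements. In a coalition of size $k$, one departure may change the other payments by only a fraction $1/k$, which approximate stability ignores. Nevertheless, the barrier remains.

**Theorem 2.** *Let $0<\gamma\le1/10$. For all sufficiently large $K$ and all $1\le\alpha\le1+\gamma/500$, every accountable, $(\alpha,K)$-stable mechanism has*
$$\mathsf{PoS}_{K,\alpha}\ge K^{1/2-\gamma}.$$

Put $K'=\lfloor K^{1-\gamma/3}\rfloor$ and $q=K^{-1/2-\gamma/2}$. Let $R=\{1,\dots,K'\}$ have default costs $c_j=\frac12+\frac{j}{2K'}$, and cost $1$ on all larger subsets.

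**Lemma 5.** *Under the assumptions of Theorem 2, every $S\subseteq R$ with $|S|\ge2$ has a member with $p_i(S)>q$.*

The proof is in Appendix B. Its idea is as follows. If all payments in $S$ are small, then members with quite different default costs all carry part of the bill. Lemma 1 lets us build inverters out of coalitions whose payments the mechanism cannot choose. A circuit of inverters detects whether many copies of $S$ have formed. If they have, it lures away their members of low default cost. If they have not, it releases those members. The whole signal passes through a single coalition, which is either present or absent, so no intermediate state can be stable.

*Proof of Theorem 2.* Apply Lemma 2 to $R$ with $q_i=q/\alpha$. By Lemma 5, $\mathsf{PoS}_{K,\alpha}\ge K'q/\alpha\ge K^{1/2-\gamma}$ for large $K$. ∎

By Theorem 1(a), the exponent $1/2$ cannot be increased.

## VII. Separable Cost-Sharing Mechanism

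Define
$$p_i(G)=s_i(G)+\frac{c(G)-\sum_{j\in G}s_j(G)}{|G|}.\tag{3}$$
By (S3), this mechanism is accountable. By (S2), the numerator is at least $c_i-s_i(G)$, so $p_i(G)\ge c_i/|G|>0$.

In a *deviation*, an $\alpha$-blocking set forms a new coalition. The remaining members of each affected coalition stay together.

**Theorem 3.** *For every $\alpha\ge e$, mechanism (3) is $(\alpha,K)$-stable and has $\mathsf{SPoA}_{K,\alpha}\le\alpha\mathcal H_K$. Every sequence of deviations that starts from the singleton structure has length at most $n\ln K$.*

The key is to bound the harm done while a coalition falls apart. For a chain $\varnothing=H_0\subset H_1\subset\dots\subset H_L=G$, define its *value* as $\prod_{t}\prod_{i\in H_t\setminus H_{t-1}}p_i(H_t)$. Let $\Psi(G)$ be the largest value of a chain, with $\Psi(\varnothing)=1$.

**Lemma 6.** *For non-empty $G$, we have $\prod_{i\in G}p_i(G)\le\Psi(G)\le e^{|G|-1}\prod_{i\in G}p_i(G)$.*

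*Proof.* The one-step chain gives the first inequality. For the second, fix a chain. Put $k=|G|$, $s_i=s_i(G)$, $g(H)=c(H)-\sum_{i\in H}s_i$ and $F=g(G)$. The function $g$ is monotone by (S2).

For $i\in H_t\setminus H_{t-1}$, let $z_i=p_i(H_t)-s_i$. Let $A=\{i:z_i>F/k\}$, the members whose factor exceeds $p_i(G)$. We may assume $m=|A|>0$. Write $A_t=A\cap(H_t\setminus H_{t-1})$ and $m_t=|A\cap H_t|$.

Suppose $A_t\ne\varnothing$, and put $D=\sum_{i\in A_t}(s_i(H_t)-s_i)$. Applying (S2) within $H_t$ gives
$$D\le g(H_t)-g(H_t\setminus A_t)\le g(H_t)-g(H_{t-1}).$$
By (S1), the equal share in (3) for $H_t$ is at most $(g(H_t)-D)/m_t$. Therefore
$$\sum_{i\in A_t}z_i\le D+\frac{|A_t|}{m_t}\big(g(H_t)-D\big)\le g(H_t)-\frac{m_{t-1}}{m_t}g(H_{t-1}).$$
Thus $m_t\sum_{i\in A_t}z_i\le m_tg(H_t)-m_{t-1}g(H_{t-1})$, which also holds when $A_t=\varnothing$. Summing over $t$ gives $\sum_t\sum_{i\in A_t}m_tz_i\le mF$. In particular $F>0$.

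Since $\prod_tm_t^{|A_t|}\ge m!$, the arithmetic-geometric mean inequality gives $\prod_{i\in A}z_i\le F^m/m!$. The value of the chain, divided by $\prod_ip_i(G)$, is therefore at most
$$\prod_{i\in A}\frac{s_i+z_i}{s_i+F/k}\le\prod_{i\in A}\frac{kz_i}{F}\le\frac{k^m}{m!}\le\frac{k^k}{k!}\le e^{k-1}.\qquad∎$$

*Proof of Theorem 3.* Let $\Phi$ be the product of $\Psi(G)$ over the current coalitions. Extending a chain of $G\setminus S$ by $G$ shows that
$$\Psi(G)\ge\Psi(G\setminus S)\prod_{i\in G\cap S}p_i(G).$$
When $S$ deviates, $\Phi$ is thus multiplied by at most $\Psi(S)$ divided by the product of the old payments of $S$. By Lemma 6, this factor is below $e^{|S|-1}\alpha^{-|S|}\le1/e$. Initially $\Phi=\prod_ic_i$, and always $\Phi\ge\prod_i(c_i/K)$. Hence there are at most $n\ln K$ deviations, and a maximal sequence ends at an $\alpha$-stable structure.

Now take any $\alpha$-stable structure and a coalition $R$ of a social optimum. Put $k=|R|$ and $H_k=R$. Each set $H_j$ has a member $i$ who pays at most $\alpha p_i(H_j)$; let $H_{j-1}=H_j\setminus\{i\}$. Since $s_i(H_j)\le c(H_j)-c(H_{j-1})$,
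$$p_i(H_j)\le s_i(H_j)+\frac{c(H_j)-s_i(H_j)}{j}\le c(H_j)-c(H_{j-1})+\frac{c(H_{j-1})}{j}.$$
As $c(H_0)=0$, these bounds sum to at most $\mathcal H_kc(R)$. Summing over the optimum completes the proof. ∎

By Corollary 1, the logarithmic order is optimal for every fixed $\alpha\ge e$.

## VIII. Conclusion

For local, anonymous, budget balanced and non-negative mechanisms, charging private costs to their owners forces polynomial inefficiency when exact or near-exact stability must be guaranteed. If users deviate only for a gain of more than a factor $e$, a simple accountable mechanism achieves logarithmic inefficiency.

We have not located the transition between these regimes, which lies between $1.0002$ and $e$. Our lower bounds use anonymity, and they use monotone costs under which some groups are prohibitively expensive. It remains open whether they extend to non-anonymous mechanisms, or to mechanisms that need only be stable on subadditive costs.

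## Appendix

### A. Exact Stability

The *margin* of a cohesive profile $G$ is the minimum, over its non-empty proper subsets $S$, of $\max_{i\in S}(p_i(S)-\bar p_i(G))$.

For $x/K\le y<x$, let $\mathsf F(x,y)$ be the flat profile with $K$ members, default cost $x$ and cost $Ky$. Each member pays $y$. In a proper subset, each pays at least $\min\{x,Ky/(K-1)\}$. So $\mathsf F(x,y)$ is cohesive with margin at least $\min\{x-y,x/K^2\}$.

**Proof of Lemma 3.** Suppose such a cycle exists. Consider a link at which the common default cost is $x$. We may subdivide it by inserting profiles $\mathsf F(x,y)$, with decreasing values of $y$ strictly between the two truncated payments. Their margins have a positive lower bound independent of the subdivision. We can therefore choose $\eta>0$ and a subdivision such that:

- every margin exceeds $2\eta$;
- the two truncated payments at each link differ by less than $\eta$;
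- the length $r$ is odd and at least $3$.

Take disjoint copies of the profiles and identify $b_t$ with $a_{t+1}$. For each resulting participant $i$, let $y_i$ be the largest value of $\bar p_i(G_t)$ over the one or two profiles containing $i$. Attach a *reserve* $\mathsf F(c_i,y_i+\eta)$, consisting of $i$ and $K-1$ new participants. The admissible sets are the subsets of the $G_t$ and of the reserves.

Consider a $1$-stable structure. Each $i$ pays at most $y_i+\eta$, since otherwise the reserve of $i$ blocks. By the margins, every non-empty proper subset of a $G_t$ has a member who would pay more than this. The same holds for a proper subset of a reserve that contains $i$. Thus each $i$ belongs to an entire $G_t$ or to an entire reserve.

Consecutive profiles intersect, so they cannot both form. Suppose neither $G_t$ nor $G_{t+1}$ forms. Every member of $G_t$ other than $a_t$ is then in a reserve and prefers $G_t$. The member $a_t$ is in a reserve or in $G_{t-1}$. In the latter case the payment equals $\bar p_{b_{t-1}}(G_{t-1})$, because this number exceeds $\bar p_{a_t}(G_t)\ge c_{a_t}/K$. So $a_t$ also prefers $G_t$, and $G_t$ blocks.

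Hence formed and unformed profiles alternate around an odd cycle, which is impossible. ∎

**Proof of Lemma 4.** Write $p_j=p_j(G)$ and suppose the inequality fails. Choose $y_0\in(c_j/K,p_j)$ and $\tau\in(1/K,\theta')$ with $\bar p_i(G)<y_0+\tau(c_i-c_j)$. Choose an integer $L$ so large that
$$\delta=(c_i-c_j)/L<\min\{y_0,\ c_j-p_j,\ p_j-y_0\}.$$
For $0\le t\le L$, put $x_t=c_j+t\delta$ and $y_t=y_0+t\tau\delta$. Then $x_t/K<y_t$ and $\delta<\min\{y_t,x_t-y_t\}$.

For $t<L$, obtain $\Gamma_t$ from $\mathsf F(x_t,y_t)$ by giving one member $b_t$ a private cost $\delta$. This member pays between $y_t+\theta\delta$ and $y_t+\delta$. Since $(1-\theta)/(K-1)=\theta-\theta'$, every other member pays between $y_t$ and $y_t+(\theta-\theta')\delta$. None of these payments is affected by truncation.

The profile $\Gamma_t$ is cohesive. A singleton pays at least $x_t>y_t+\delta$. A larger proper subset contains a member other than $b_t$. By accountability and anonymity, that member pays at least $Ky_t/(K-1)>y_t+\delta/(K-1)$.

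Finally,
$$p_j>y_0+(\theta-\theta')\delta,\qquad y_t+\theta\delta>y_{t+1}+(\theta-\theta')\delta,\qquad y_L>\bar p_i(G).$$
So $G,\Gamma_0,\dots,\Gamma_{L-1}$ form a cycle. It leaves $G$ through $j$, enters each $\Gamma_t$ through a member other than $b_t$, leaves it through $b_t$, and returns to $G$ through $i$. This contradicts Lemma 3. ∎

### B. Near-Exact Stability

**Proof of Lemma 5.** Put $\sigma=\gamma/100$ and $\beta=1+\sigma/4$. Then $\alpha<\beta$, $\beta^3\le1+\sigma$ and $\beta^{-4}\ge1-\sigma$. Throughout, $K$ is large in terms of $\gamma$.

Suppose $|S|\ge2$ and $p_i:=p_i(S)\le q$ for all $i\in S$. We construct an instance with no $\alpha$-stable structure.

#### 1) Classes

Give $i\in S$ the weight $w_i=\max\{p_i,\sigma/K'\}$, and sort $S$ by default cost. Let $U$ be the longest final segment whose payments total at most $1/3$. Take the longest such initial segment, and let $X$ consist of its members with $w_j=p_j$. Then
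$$\sum_{i\in S}w_i\le1+\sigma,\qquad\sum_{i\in U}w_i\ge0.3,\qquad\sum_{j\in X}w_j\ge0.3.\tag{4}$$
At least $1/(3q)$ members lie between the two segments, and $1/(12qK')\ge qK^\gamma$. Hence some $x^*$ satisfies
$$c_j+qK^\gamma\le x^*\le c_i-qK^\gamma\qquad(j\in X,\ i\in U).\tag{5}$$

Put $a_0=\lfloor K/9\rfloor$, $m=\lfloor9a_0/(2\beta)\rfloor$ and $N=16a_0^2$. Let $C_i=\frac32mw_i$ for $i\in X$, and $C_i=9a_0\beta w_i$ otherwise.

For each $i\in S$, create a class $V_i$ of $N$ participants with default cost $c_i$. Below, stated costs refer to sets with at least two members. The following sets are admissible.

- *Transversals* have at most one member from each class, and cost $1$. A transversal that meets every class has payments $p_i$.
- *Reserves* are subsets of $V_i$ with at most $\lfloor C_i/(\beta^2w_i)\rfloor$ members, and cost $C_i$. Their members pay at least $\beta^2w_i$, and at most $\beta^3w_i$ when the reserve has full size.

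#### 2) Gates and layers

A *gate* of width $a$ has a set of *inputs*, a disjoint set of $8a$ *outputs*, and parameters $x,\delta,C$. Outputs have default cost $x$, and inputs have default cost $x+\delta$. A set of outputs together with at most $a$ inputs is admissible. Its cost is $C$, plus $\delta$ for each input in it.

By Lemma 1, in such a coalition of size $k\ge2$, outputs pay $C/k$ and inputs pay $C/k+\delta$. The *price* of the gate is $\ell=C/(9a)$. We always require $0\le\delta\le3\ell$.

A *layer* is a set of gates with equal parameters and disjoint output sets. A layer of $r$ gates can be followed by a new layer, whose parameters we mark by primes, in two ways.

- *Pooling step.* There are $r'\in[r/2,2r]$ new gates, with $a'=\lfloor a/\beta\rfloor$, $x'=x$, $C'=C$ and $\delta'=0$. Every new gate has all the old outputs as its inputs.
- *Crossing step.* There are $r'=8a$ new gates, with $2a'\le r\le8a'$ and $x'=x-\delta'$. Each new gate has one input from each old gate, and each old output is an input of exactly one new gate.

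In both cases we require
$$\beta\ell\le\ell'+\delta'\le\beta^2\ell.\tag{6}$$
For a pooling step, this is automatic when $a$ is large.

A *run* is a sequence of crossing steps. It starts from $8a$ gates of width $a\le a_0$ and ends with $8a_0$ gates of width $a_0$. Its final price $\ell^*$, its final value of $x$, and the parity of its length are prescribed. We construct it in two phases.

First, raise the width to $a_0$, at most doubling it at each step. Meanwhile, move the price monotonically to $\ell^*$, using $\ell'\in[\ell/2,\beta\ell]$ and $\delta'=\beta\ell-\ell'$. These steps satisfy all the requirements above. When the ratio of the initial and final prices is polynomially bounded, $O(\log K)$ steps suffice.

Second, let $D$ be the amount by which $x$ must still fall, and let $\delta_0=(\beta-1)\ell^*$. Provided $D\ge4\delta_0$, there is an integer $L$ of either parity with $D/L\in[\delta_0,2\delta_0]$. Take $L$ steps of constant width and price, with $\delta'=D/L$.

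#### 3) The circuit

For each $i\in U$, build a *sensor chain* as follows.

- Its first layer has $8a_0$ gates of width $a_0$. All have input set $V_i$, with $x=c_i$, $\delta=0$ and $C=C_i$. Their price is $\beta w_i$.
- A run leads to price $q$ and $x=x^*$.
- Pooling steps with $r'=\lceil r/2\rceil$ lead to a single *terminal gate*.

Choose the run so that the chain has an even number of layers. All terminal gates have the same parameters. Identify their output sets into one set $W$, and treat them together as a one-gate layer for the next step.

From $W$, grow a binary tree with $|X|$ leaves and depth at most $\lceil\log_2K'\rceil$. Each branching is a pooling step with $r=1$ and $r'=2$, after which each child is treated as a one-gate layer. Assign one leaf to each $j\in X$, and continue from it as follows.

- Pooling steps with $r'=\min\{2r,8a'\}$ are taken until $r'=8a'$.
- A run leads to a *last layer* with $x=c_j$ and $C=C_j$.

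Choose this run so that the path to the last layer has an odd number of layers after $W$.

Finally, a *lure* for $j$ consists of at most $m$ members of $V_j$ and at most $m$ outputs of this last layer. It is admissible with cost $C_j$. In a full lure everyone pays $\frac34w_j$. This lies in $[\beta\ell,\beta^2\ell]$, where $\ell$ is the price of the last layer.

We check that the instance is well defined. A path through the circuit contains at most $3\log_2K+O(1)$ pooling steps. Hence all widths are $\Omega(K^{1-3\sigma})$, and all prices lie between $\sigma/(2K')$ and $O(qK^{3\sigma})$. It follows that every cost parameter $C$ or $C_i$ is at least $1$.

The first phase of a run lowers $x$ by $O(qK^{3\sigma}\log K)$, so (5) leaves enough room for the second phase. All default costs lie in $[1/2,1]$, which gives monotonicity. All admissible sets have at most $K$ members.

Suppose a set with at least two members is admissible in two ways. Then it lies in a class, in $W$, or among the outputs of a layer followed by a pooling step or by lures. In each case the two costs agree by construction.

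#### 4) Layers invert their signal

Suppose the instance has an $\alpha$-stable structure, and fix one. Call a coalition of a gate *good* if it has at least $(1-\sigma)9a$ members. A gate is *active* if it has a good coalition. A layer is *on* if all its gates are active, and *off* if fewer than half are. The set $W$ is on if some terminal gate is active, and off otherwise.

We use three facts.

- (G1) A gate has at most one good coalition. It contains at least $a/2$ inputs and misses at most $9\sigma a$ outputs.
- (G2) In a coalition of a gate that is not good, outputs pay more than $\beta^3\ell$ and inputs pay more than $\beta(\ell+\delta)$.
- (G3) An inactive gate has fewer than $a$ inputs who pay more than $\alpha(\ell+\delta)$. For a terminal gate, we assume here that $W$ is off.

Fact (G1) is immediate. Fact (G2) follows from $C/k>(1+\sigma)\ell$ and $\delta\le3\ell$; singletons pay at least $1/2$, far above every price. For (G3), every output of the gate pays at least $\beta\ell>\alpha\ell$. This follows from (G2), from (6), and from the payments in lures. So $a$ such inputs would block together with the outputs.

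**Claim.** *If a layer is on, the next layer is off. If a layer is off, the next layer is on.* For the last step of a sensor chain, the conclusions are respectively that its terminal gate is inactive and that $W$ is on.

Suppose the old layer is on. At most $9\sigma ar$ of its outputs lie outside its good coalitions. By (G1), at most $18\sigma ar/a'$ new gates are active. This is at most $36\sigma\beta^2r'$ for a pooling step, and at most $18\sigma r'$ for a crossing step. Both are below $r'/2$.

Suppose the old layer is off and some new gate is inactive. (For a terminal gate, suppose that $W$ is off.) We find $a'$ inputs of this gate that lie in no good coalition.

- In a pooling step, more than $4ar\ge a'r'$ old outputs belong to inactive old gates. The good coalitions of the other new gates contain at most $a'(r'-1)$ of them.
- In a crossing step, more than $r/2\ge a'$ inputs of the gate come from inactive old gates.

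By (G2) and (6), these inputs pay more than $\beta(\ell'+\delta')$. This contradicts (G3) and proves the claim.

At a branching, the claim says that both children are inactive or both are active. So it applies along each path of the tree.

#### 5) The contradiction

At most $K$ members of $V_i$ pay more than $\beta^4w_i$, since otherwise a reserve blocks. Call these members *exceptional*. Below, a *transversal coalition* is a transversal of the structure with at least two members.

*Case 1: $W$ is on.* By the claim, every last layer is off. We first show that, for each $j\in X$, fewer than $m$ members of $V_j$ pay more than $\frac34\alpha w_j$.

More than $32a_0^2$ outputs of the last layer belong to inactive gates. A lure in which the payment is at most $\frac34\alpha w_j$ has at least $2m/\alpha$ members, so at least $0.9m$ of them are in $V_j$. Such lures therefore contain at most $N/0.9<18a_0^2$ outputs in total. By (G2), at least $m$ outputs pay more than $\frac34\alpha w_j$. Together with $m$ such members of $V_j$, they would block.

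Consider a transversal coalition with no exceptional member, in which no member of a class $V_j$ with $j\in X$ pays more than $\frac34\alpha w_j$. By (4), it collects at most
$$\beta^4(1+\sigma)-\tfrac14\cdot0.3<1,$$
which is impossible. So there are at most $2KK'<N/2$ transversal coalitions.

Thus, for each $i\in U$, at least $8a_0^2$ members of $V_i$ lie outside transversal coalitions. Suppose a gate in the first layer of its sensor chain is inactive. The other gates' good coalitions contain at most $(8a_0-1)a_0$ of these members. At least $a_0$ remain, and each pays at least $\beta^2w_i>\alpha\beta w_i$. This contradicts (G3).

So every first layer is on. By the claim and the chosen parity, every terminal gate is inactive. This contradicts the assumption that $W$ is on.

*Case 2: $W$ is off.* By the claim, every last layer is on. At most $72\sigma a_0^2$ of its outputs lie outside its good coalitions. A lure for $j$ in which the payment is below $\beta w_j$ has at least $1.4m$ members, so at least $0.4m$ of them are outputs. Such lures therefore contain at most $180\sigma a_0^2\le12\sigma N$ members of $V_j$.

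No transversal meeting every class blocks. Hence, in some class $V_i$, every member pays at most $\alpha p_i<\beta w_i$. Singletons, reserves and sensor gates all charge members of $V_i$ at least $\beta w_i$. So there are at least $(1-12\sigma)N$ transversal coalitions. Since $KK'\le\sigma N$, at least $(1-13\sigma)N$ of them contain no exceptional member.

Each of these collects $1$, so the classes it meets have total weight at least $\beta^{-4}\ge1-\sigma$. By (4), it misses classes of total weight at most $2\sigma$. Averaging over $U$, some class $V_u$ with $u\in U$ is missed by at most a fraction $7\sigma$ of these coalitions.

Thus at most $20\sigma N=320\sigma a_0^2$ members of $V_u$ lie outside transversal coalitions. By (G1), at most $640\sigma a_0<4a_0$ gates in the first layer of its sensor chain are active. That layer is off. By the claim and the chosen parity, $W$ is on, which is a contradiction.

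Both cases are impossible, so the instance has no $\alpha$-stable structure. This contradicts the $(\alpha,K)$-stability of the mechanism. ∎
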